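# Universal Evidence Ceiling of Evidential Losses: Structural Theorem, Sharp Precision Law, and Extension to Arbitrary Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

In Evidential Deep Learning (EDL), the total evidence of a predicted Dirichlet distribution is meant to reflect the amount of supporting data. For the standard objectives it stays below a fixed ceiling, and other priors or penalties have been proposed as a remedy. This work determines how much any per-example loss can achieve when it is minimized to a tolerance $\varepsilon$. **Main contributions:** (1) a structural theorem showing that, beyond an explicit sample size, the optimization landscape of every bounded loss is equivalent in distribution to its infinite-data landscape; (2) the Universal Evidence Ceiling: a loss that excludes overconfidence at that sample size gives bounded evidence at every larger size, even under exact minimization; (3) a sharp precision law: for $K$ classes and $\varepsilon\le K^{-2}$, the best loss keeps the evidence within a constant factor of its Bayesian value for up to $\Theta(K\varepsilon^{-(K-1)/(2K)})$ examples, with constants independent of $K$; (4) ceilings for arbitrary inputs and architectures, of sharp orders $\varepsilon^{-2}$ for bounded capacity and $e^{\Theta(1/\varepsilon)}$ for unlimited capacity.

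**Keywords:** Evidential deep learning; Epistemic uncertainty; Dirichlet distribution; Approximate minimization; Diophantine approximation

## 1 Introduction

A classifier used for high-stakes decisions should be able to tell ten supporting examples from ten thousand. EDL (Sensoy et al. 2018) assigns this task to the **total evidence** $S=\sum_k\alpha_k$ of a predicted distribution $\mathrm{Dir}(\alpha)$. After $n$ labels, the Bayesian posterior under the uniform prior has $S=K+n$.

At an input with empirical label frequencies $\eta$, training with a per-example loss $\ell$ solves

$$L(\alpha;\eta)=\sum_{k=1}^K\eta_k\,\ell(\alpha,k)\to\min. \tag{1}$$

Ozerov et al. (2026) analyze the choice $\ell(\alpha,k)=\ln S-\ln\alpha_k+\lambda\,\mathrm{KL}(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(\mathbf 1))$ and identify an *Evidence Ceiling*: the optimal $S$ is bounded on the whole simplex. They ask for modified priors or penalties that break it.

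**Research Gap.** Bengs et al. (2022) asked whether any loss makes the uncertainty decrease properly with the sample size, and gave negative answers for two families of losses. Shen et al. (2024) computed the sample-size-independent optimum of the reverse-KL objectives; see also Juergens et al. (2024). Bengs et al. (2023) excluded proper second-order scoring rules under broad conditions, but propriety concerns expected scores and involves no sample size.

The basic obstacle is well known: the count at an input enters the objective only as a factor (see, e.g., Wang 2026). This does not settle the question, because $\eta$ is a rational vector whose denominator typically reveals $n$ up to a bounded factor. What matters is whether a loss can extract this information at a given optimization accuracy. We know of no earlier quantitative bound that covers all losses.

**Main Contributions.** We obtain the following results.

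1. **Structural Theorem** (Section 2): once the number of examples per class exceeds a constant times $K+\varepsilon^{-(K-1)/(2K)}$, the finite-data and infinite-data landscapes can be coupled so that their regrets agree up to a factor 4 and an additive $\varepsilon$.
2. **Universal Evidence Ceiling** (Section 3): every loss either admits overconfident $\varepsilon$-minimizers at that sample size or has a ceiling at all larger sizes. No continuity, convexity or parametric form is assumed.
3. **Sharp Precision Law** (Section 4): a smooth loss attains the bound. For $\varepsilon\le K^{-2}$, the largest sample size up to which evidence can be faithful is
$$N^*(K,\varepsilon)\asymp K\,\varepsilon^{-\frac{K-1}{2K}}. \tag{2}$$
4. **Arbitrary Architectures** (Section 5): with general inputs, each constant-factor increase of faithful evidence consumes an amount of overfitting proportional to $\varepsilon$.

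**Significance for the Machine Learning Community.** Law (2) limits every redesign of a per-example label loss. In binary classification, tracking $n$ examples requires accuracy of order $n^{-4}$. The law thus gives a quantitative reason to supply the count from outside the loss, as density-based methods do (Carlotti et al. 2026).

## 2 Mathematical Model and Structural Theorem

### 2.1 Problem Formulation

Let $K\ge2$ and $d:=K-1$. Let $\mathcal A$ be any nonempty set of predictions, with an evidence function $S:\mathcal A\to(0,\infty]$. The main example is $\mathcal A=[1,\infty)^K$ with $S(\alpha)=\sum_k\alpha_k$. A **loss** is any function $\ell:\mathcal A\times\{1,\dots,K\}\to[0,1]$; unbounded losses are treated in Corollary 6. For $y\in\mathbb R^K$, put

$$L(\alpha;y)=\sum_ky_k\ell(\alpha,k),\qquad H(y)=\inf_\alpha L(\alpha;y),\qquad R(\alpha;y)=L(\alpha;y)-H(y).$$

The function $H$ is concave and positively homogeneous, and its slopes along each coordinate lie in $[0,1]$. The **regret** $R(\alpha;\cdot)$ is nonnegative, convex and positively homogeneous.

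For nonzero $y\ge0$, write $|y|=\sum_ky_k$ and $\hat y=y/|y|$. The **$\varepsilon$-minimizers** at a probability vector $\eta$ form the nonempty set $\mathcal M_\varepsilon(\eta)=\{\alpha:R(\alpha;\eta)<\varepsilon\}$. These are the possible outputs of a solver with certified accuracy $\varepsilon$.

**Definition 1 (Sampling Model)** Let $E_1,\dots,E_K$ be independent standard exponential variables. At **exposure** $s\ge1$, the class counts are $X_k=\lfloor sE_k\rfloor$, the sample size is $n=|X|$, and the frequency vector is $\eta_s=\hat X$. If $n=0$, we set $\mathcal M_\varepsilon(\eta_s)=\emptyset$. At infinite exposure, $\eta_\infty\sim\mathrm{Dir}(\mathbf 1)$.

**Remark 1 (Bayesian Interpretation)** Given $n$, the vector $X$ is uniform on the count vectors with sum $n$. This is exactly the law of the counts of $n$ independent labels whose class probabilities are drawn from the EDL prior $\mathrm{Dir}(\mathbf 1)$. Hence the correct posterior evidence is $K+n$. The mean count per class lies between $s-1$ and $s$.

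We will use two tail bounds, valid for $\beta\in(0,1)$:

$$\mathbb P(n>Ks/\beta)\le\beta,\qquad\text{and}\qquad \mathbb P(n<2\beta Ks)\le6\beta\ \text{ if }\beta s\ge1. \tag{3}$$

The first is Markov's inequality. The second event implies $\sum_kE_k<3\beta K$, so the bound follows from $\mathbb E(\sum_kE_k)^{-1}=1/d$.

### 2.2 Second Differences of the Optimal Risk

Define $Q(y,v):=2H(y)-H(y+v)-H(y-v)\ge0$. This function is convex and even in $v$, and positively homogeneous in $(y,v)$.

**Lemma 1 (Comparison of Regrets)** *For all $\alpha\in\mathcal A$ and $x,y\in\mathbb R^K$, with $h=y-x$,*
$$R(\alpha;x)\le2R(\alpha;y)+Q(y,2h),\qquad R(\alpha;y)\le2R(\alpha;x)+Q(y,2h).$$

*Proof* The function $r(t)=R(\alpha;y-th)$ is nonnegative and convex. Put $e(t)=r(t+1)+r(t-1)-2r(t)\ge0$. Since $L$ is linear in its second argument,
$$Q(y,2h)=r(2)+r(-2)-2r(0)=e(1)+2e(0)+e(-1).$$
The claims follow from $r(1)\le2r(0)+e(0)$ and $r(0)\le2r(1)+e(1)$. □

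**Lemma 2 (Average Curvature)** *Let $\eta\sim\mathrm{Dir}(\mathbf 1)$, and let $\sigma$ be independent of $\eta$ and uniform on $\{\pm1\}^K$. Then $\mathbb E\,Q(\eta,r\sigma)\le K^2r^2$ for all $r>0$.*

*Proof* Let $\varphi:\mathbb R\to\mathbb R$ be concave with slopes in $[0,1]$. Then $-\varphi''$ is a nonnegative measure of mass at most 1, and $2\varphi(t)-\varphi(t+a)-\varphi(t-a)$ is its convolution with $(a-|t|)_+$. This second difference is therefore nonnegative, with integral at most $a^2$.

Let $y=(E_1,\dots,E_K)$, and pass from $y$ to $y+a\sigma$ one coordinate at a time. At step $k$, condition on all other coordinates. Since $E_k$ has density at most 1, the expected decrease of $H$ is at most $a^2/2$. Hence
$$\mathbb E\,Q(y,a\sigma)=2\,\mathbb E[H(y)-H(y+a\sigma)]\le Ka^2 .$$

Write $y=T\eta$, where $T$ is independent of $\eta$ and $\mathbb ET=K$. The map $t\mapsto Q(t\eta,v)=tQ(\eta,v/t)$ is the perspective of a convex function, so it is convex. Jensen's inequality gives $K\,\mathbb E\,Q(\eta,a\sigma/K)\le Ka^2$. Take $a=Kr$. □

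### 2.3 Smoothing of the Count Lattice

We perturb each count by less than one example and show that this erases the arithmetic structure of the frequencies. Removing lattice structure by noise is a classical idea in dither theory (Wannamaker et al. 2000) and in lattice cryptography (Micciancio and Regev 2007). Here the noise can be much smaller than the lattice spacing, because only the direction of the count vector matters.

Consider the probability densities $B_{\pm1}(u)=(1\pm u)(1-|u|)_+$. For $\tau\in(0,1]$, define a measure on triples $(x,y,\sigma)\in\mathbb Z^K\times(0,\infty)^K\times\{\pm1\}^K$ by

$$\nu(x,dy,\sigma)=2^{-K}s^{-K}e^{-|y|/s}\prod_{k=1}^K\frac1\tau B_{\sigma_k}\Big(\frac{y_k-x_k}{\tau}\Big)\,dy. \tag{4}$$

It is concentrated on $x\ge0$ and $\|y-x\|_\infty<\tau$. Given $(x,y)$, the conditional mean of $\tau\sigma$ is $y-x$. Let $f_\sigma(\eta)$ be the density of the $(\hat y,\sigma)$-marginal of $\nu$ with respect to the product of $\mathrm{Dir}(\mathbf 1)$ and the uniform law on signs. Put $W(\eta):=\sum_\sigma|f_\sigma(\eta)-1|$.

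**Lemma 3 (Smoothing)** *If $\tau=1$, then $W=0$. For every $\tau\in(0,1]$, we have $\mathbb E\,W(\eta_\infty)\le(84/\tau)^d/s$.*

*Proof* **Step 1. Fourier expansion.** Let $T$ be a gamma variable with shape $K$ and scale $s$. Writing $y=T\eta$ in (4) gives
$$f_\sigma(\eta)=\mathbb E_T\prod_k\sum_{j\in\mathbb Z}\tau^{-1}B_{\sigma_k}\big((T\eta_k-j)/\tau\big).$$
For $\tau=1$, each inner sum equals 1, since $B_{\pm1}(u)+B_{\pm1}(u-1)=1$ on $[0,1]$.

The functions $B_{\pm1}$ are continuous, and their derivatives have total variation 8. Their Fourier transforms thus satisfy $|\mathcal FB_{\pm1}(\omega)|\le\min\{1,1/(4\omega^2)\}$, and so
$$\sum_{j\in\mathbb Z}|\mathcal FB_{\pm1}(\tau j)|\le1+2/\tau\le3/\tau. \tag{5}$$
Poisson summation yields the absolutely convergent series
$$f_\sigma(\eta)-1=\sum_{m\in\mathbb Z^K\setminus\{0\}}\big(1-2\pi is\langle m,\eta\rangle\big)^{-K}\prod_k\mathcal FB_{\sigma_k}(\tau m_k). \tag{6}$$

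**Step 2. A single frequency.** We claim that for $m\neq0$ and $\eta\sim\mathrm{Dir}(\mathbf 1)$,
$$\mathbb E\,|1-2\pi is\langle m,\eta\rangle|^{-K}\le\mathbb E\,\frac1{1+4\pi^2s^2\langle m,\eta\rangle^2}\le\frac d{s\|m\|_\infty}. \tag{7}$$
Let $m_k$ and $m_l$ be the largest and smallest entries of $m$. If $m_k-m_l<\|m\|_\infty/2$, then $|\langle m,\eta\rangle|\ge\|m\|_\infty/2$, and (7) is immediate.

Otherwise, condition on the coordinates of $\eta$ other than $k$ and $l$. Then $\langle m,\eta\rangle$ is uniform on an interval of length $(m_k-m_l)(\eta_k+\eta_l)$. Since $\mathbb E(\eta_k+\eta_l)^{-1}=d$, its unconditional density is at most $2d/\|m\|_\infty$. Now (7) follows from $\int(1+4\pi^2s^2t^2)^{-1}dt=1/(2s)$.

**Step 3. Summation.** Consider $\sum_{m\ne0}\|m\|_\infty^{-1}\prod_k|\mathcal FB_{\sigma_k}(\tau m_k)|$. By (5), the terms with $\|m\|_\infty>1/\tau$ contribute at most $\tau(3/\tau)^K=3(3/\tau)^d$. At most $2K(3j)^d$ vectors have $\|m\|_\infty=j$, so the other terms contribute at most
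$$2K3^d\sum_{1\le j\le1/\tau}j^{d-1}\le2K(3/\tau)^d .$$
Combining this with (6) and (7), and summing over $\sigma$, we get $\mathbb EW\le2d(2d+5)(6/\tau)^d/s$. Finally, $2d(2d+5)\le14^d$. □

### 2.4 Equivalence of Finite-Data and Infinite-Data Landscapes

**Theorem 4 (Main Structural Theorem)** *For every $\gamma\in(0,1)$ there is a constant $c_\gamma$, depending only on $\gamma$, with the following property. Let $\varepsilon\in(0,1]$ and $s\ge c_\gamma(K+\varepsilon^{-d/(2K)})$. Then there is a coupling of $\eta_s$ and $\eta_\infty$ such that, for each loss, with probability at least $1-\gamma$ the sample is nonempty and*
$$R(\alpha;\eta_s)\le4R(\alpha;\eta_\infty)+\varepsilon,\qquad R(\alpha;\eta_\infty)\le4R(\alpha;\eta_s)+\varepsilon\qquad\text{for all }\alpha\in\mathcal A. \tag{8}$$

*Proof* Put $\beta=\gamma/11$, $c_\gamma=240\beta^{-5/2}$ and $\tau=\min\{1,84(\beta s)^{-1/d}\}$. Then $\beta s\ge K$, and $\mathbb EW\le\beta$ by Lemma 3.

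**Step 1. The coupling.** Define $\nu'=e^{-2K/s}(1+W(\hat y))^{-1}\nu$. It has three properties.

- The $(\hat y,\sigma)$-marginal of $\nu'$ is dominated by the product law of Lemma 2, because $f_\sigma\le1+W$.
- The $x$-marginal of $\nu'$ is dominated by the law of $X$. Indeed, $\nu$ gives $x$ mass at most $\prod_ks^{-1}e^{-(x_k-1)/s}$, while $\mathbb P(X=x)\ge\prod_ks^{-1}e^{-(x_k+1)/s}$.
- The total mass of $\nu'$ is at least $e^{-2K/s}\,\mathbb E\frac{1-W}{1+W}\ge(1-2\beta)^2\ge1-4\beta$.

Adding the normalized product of the two marginal deficits completes the $(x,\hat y)$-marginal of $\nu'$ to a coupling of $X$ and $\eta_\infty$. It therefore suffices to prove (8) for the pair $(\hat x,\hat y)$ outside a set of $\nu'$-measure $7\beta$.

**Step 2. The second difference is small.** By (3), the set $\{|x|<2\beta Ks\}$ has $\nu'$-measure at most $6\beta$. On its complement $\Omega$, the inequality $\big||y|-|x|\big|\le K$ gives
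$$|y|\ge\beta Ks,\qquad\tfrac12\le|y|/|x|\le\tfrac32 .$$

Let $h=y-x$ and $r=2\tau/(\beta Ks)$. Under $\nu'$, the conditional mean of $\tau\sigma$ given $(x,y)$ is still $h$. By Jensen's inequality and the monotonicity of $t\mapsto Q(\hat y,t\sigma)$ for $t\ge0$, on $\Omega$ we have
$$Q(y,2h)/|y|\le\mathbb E\big[Q(\hat y,2\tau\sigma/|y|)\mid x,y\big]\le\mathbb E\big[Q(\hat y,r\sigma)\mid x,y\big].$$
The first property of $\nu'$ and Lemma 2 now give
$$\int_\Omega\frac{Q(y,2h)}{|y|}\,d\nu'\le K^2r^2\le168^2\beta^{-4}s^{-2K/d}\le\frac{\beta\varepsilon}2 .$$
By Markov's inequality, $Q(y,2h)\le\varepsilon|y|/2$ on $\Omega$ outside a set of measure $\beta$.

**Step 3. Conclusion.** On the remaining set, divide the first inequality of Lemma 1 by $|x|$ and the second by $|y|$. The homogeneity of $R$ and the bounds on $|y|/|x|$ give (8). □

## 3 Universal Evidence Ceiling

**Theorem 5 (Universal Evidence Ceiling)** *For every $\gamma\in(0,1)$ there is a constant $c'_\gamma\ge1$, depending only on $\gamma$, such that the following holds for every loss and every $\varepsilon\in(0,1]$. Put $s_0=c'_\gamma(K+\varepsilon^{-d/(2K)})$.*

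*(i) For all $s,s'\in[s_0,\infty]$ and every $\mathcal B\subseteq\mathcal A$,*
$$\mathbb P\big(\mathcal M_{\varepsilon/32}(\eta_{s'})\subseteq\mathcal B\big)\ge\mathbb P\big(\mathcal M_\varepsilon(\eta_s)\subseteq\mathcal B\big)-\gamma .$$

*(ii) Let $C\ge1$. Suppose that at the single exposure $s_0$, with probability at least $1-\delta$, all $\varepsilon$-minimizers satisfy $S\le C(K+n)$. Then at each exposure $s'\in[s_0,\infty]$, with probability at least $1-\delta-2\gamma$, all $(\varepsilon/32)$-minimizers satisfy*
$$S\le S_{\mathrm{ceil}}:=2CKs_0/\gamma .$$

*Proof* The events are measurable, since $\{\eta:\mathcal M_\varepsilon(\eta)\not\subseteq\mathcal B\}$ is a union of open sets.

(i) Apply Theorem 4 with parameters $\varepsilon/10$ and $\gamma/2$ to both $s$ and $s'$, using the identity coupling at infinite exposure. Glue the two couplings along $\eta_\infty$. With probability at least $1-\gamma$,
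$$R(\alpha;\eta_s)\le16R(\alpha;\eta_{s'})+\varepsilon/2\quad\text{for all }\alpha .$$
On this event, $\mathcal M_{\varepsilon/32}(\eta_{s'})\subseteq\mathcal M_\varepsilon(\eta_s)$.

(ii) By (3), at exposure $s_0$ we have $C(K+n)\le S_{\mathrm{ceil}}$ with probability at least $1-\gamma$. Apply (i) to $\mathcal B=\{S\le S_{\mathrm{ceil}}\}$. □

The conclusion of (ii) covers exact minimizers computed from infinite data. Since $\mathcal B$ is arbitrary, part (i) applies equally to mutual information, variance and any other uncertainty measure.

**Corollary 6 (Unbounded Losses)** *Theorem 5 holds for every $\ell$ with values in $[0,\infty)$ and with $H\le1$ on the simplex, if $s_0$ is replaced by $c''_\gamma K\varepsilon^{-d/(2K)}$ for a suitable constant $c''_\gamma$.*

*Proof* Put $\beta=\gamma/7$, $M=2K^2/\beta^2$ and $\mathcal A'=\{\alpha:\max_k\ell(\alpha,k)\le M\}$. Suppose that $\min_k\eta_k\ge\beta^2/K^2$. Every $\alpha$ with $R(\alpha;\eta)<1$ has $L(\alpha;\eta)<2$, and so lies in $\mathcal A'$. Restricting to $\mathcal A'$ therefore leaves $\mathcal M_\varepsilon(\eta)$ and $\mathcal M_{\varepsilon/32}(\eta)$ unchanged.

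For finite $s\ge K/\beta$, the condition on $\eta_s$ fails with probability at most
$$\mathbb P(n>Ks/\beta)+K\,\mathbb P(X_1\le\beta s/K)\le3\beta .$$
For $s=\infty$, it fails with probability at most $\beta^2$. Apply Theorem 5(i) to $\ell/M$ on $\mathcal A'$, with parameters $\varepsilon/M$ and $\beta$, and note that $M^{d/(2K)}\le\sqrt2K/\beta$. The total error is at most $7\beta=\gamma$. Part (ii) follows as before. □

After rescaling, Corollary 6 covers the logarithmic and digamma EDL objectives with any prior and any nonnegative finite penalty.

The next consequence concerns a fixed true distribution. Its hypothesis asks only that the loss penalize unbounded evidence by a small margin.

**Corollary 7 (Vanishing Tolerances)** *Fix $K$ and a loss. Suppose that tolerances $\varepsilon_s\in(0,1]$ satisfy $s^{2K/d}\varepsilon_s\to\infty$, and that $S$ is bounded on $\mathcal M_{\varepsilon_s}(\eta_s)$ with probability tending to 1 as $s\to\infty$. Then the following holds for Lebesgue-almost every $p$ in the simplex. If $p_n$ is the frequency vector of the first $n$ independent labels from $p$, then almost surely every sequence with $R(\alpha_n;p_n)\to0$ satisfies $\limsup_nS(\alpha_n)<\infty$.*

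*Proof* Fix $\gamma$. For large $s$, Theorem 5(i) applies with $\varepsilon=\varepsilon_s$, and some finite $\Lambda$ satisfies $\mathbb P(\mathcal M_{\varepsilon_s}(\eta_s)\subseteq\{S\le\Lambda\})\ge1-\gamma$. Take $s'=\infty$, and then let $\gamma\to0$. It follows that for almost every $p$ there is $\varepsilon'>0$ such that $S$ is bounded on $\mathcal M_{\varepsilon'}(p)$. Since $R(\alpha_n;p)\le R(\alpha_n;p_n)+2\|p_n-p\|_1\to0$, the points $\alpha_n$ eventually lie in this set. □

For Dirichlet predictions, such a loss thus violates the concentration requirement (A2) of Bengs et al. (2022) at almost every $p$.

## 4 Sharp Precision Law

In this section, $\mathcal A=[1,\infty)^K$ and $S(\alpha)=\sum_k\alpha_k$.

**Definition 2 (Faithfulness and Horizon)** Fix $C\ge1$ and $\delta\in(0,1/2)$. A loss is **faithful** at exposure $s$ and tolerance $\varepsilon$ if, with probability at least $1-\delta$,
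$$(K+n)/C\le S(\alpha)\le C(K+n)\quad\text{for all }\alpha\in\mathcal M_\varepsilon(\eta_s).$$
Its **horizon** is $K\cdot\inf\{s\ge1:\text{the loss is not faithful at }s\}$. Let $N^*(K,\varepsilon)$ be the supremum of the horizon over all losses.

**Theorem 8 (Sharp Precision Law)** *For every $\delta\in(0,1/2)$ there is $C_\delta$ such that, for all $C\ge C_\delta$, $K\ge2$ and $\varepsilon\in(0,1]$,*
$$c_1K\varepsilon^{-\frac{K-1}{2K}}\le N^*(K,\varepsilon)\le c_2\Big(K\varepsilon^{-\frac{K-1}{2K}}+K^2\Big).$$
*The constants $c_1,c_2>0$ depend only on $C$ and $\delta$. The lower bound is attained by a $C^\infty$ loss, and the upper bound holds for every $C\ge1$.*

If $\varepsilon\le K^{-2}$, then $\varepsilon^{-d/(2K)}\ge K^{1-1/K}\ge K/2$, which gives (2).

The exponent has a simple heuristic explanation. As in polytope approximation (Dudley 1974), a concave function of $d$ variables has about $\varepsilon^{-d/2}$ tangent planes that can be told apart at accuracy $\varepsilon$. There are about $s^K$ typical count vectors, and the two numbers agree at $s=\varepsilon^{-d/(2K)}$.

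The lower bound needs the fact that a typical frequency vector is far from the frequency vectors of all much smaller samples. In the language of Rudelson and Vershynin (2008), this is a lower bound on the least common denominator of a random vector.

**Lemma 9 (Separation from Smaller Samples)** *For every $\beta\in(0,1)$ there is $A_\beta\ge6$ such that the following holds for all $K\ge2$ and $A,s\ge A_\beta$. Put $\rho=s^{-K/d}$. The probability that $1\le n\le Ks/\beta$ and some count vector $x'$ satisfies*
$$1\le|x'|\le n/A,\qquad\|\hat X-\hat x'\|_1\le\rho$$
*is at most $\beta$.*

*Proof* Denote this probability by $P$.

**Case 1: $K=2$.** Put $M=2s/\beta$. Each value of $X$ has probability at most $s^{-2}$, and at most $2t^2$ nonzero count vectors have sum at most $t$.

If $\hat X=\hat x'$, then $\gcd(X_1,X_2)\ge A$. This contributes at most $\sum_{g\ge A}2(M/g)^2s^{-2}\le16/(\beta^2A)$.

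Otherwise we may take $x'$ primitive, and $0<|\det(X,x')|\le\rho M|x'|/2$. For fixed $x'$, the determinant has at most $\rho M|x'|$ possible values. Each value confines $X$ to a progression with step $x'$, which has at most $2M/|x'|$ admissible terms. There are at most $2(M/A)^2$ choices of $x'$, so this part contributes at most $4\rho M^4/(As)^2=64/(\beta^4A^2)$. Hence $P\le\beta$ for large $A$.

**Case 2: $K\ge3$.**

*Step 1. Reduction to an integral.* On the event in question, put $\theta_0=|x'|/n$. Every $\theta\in[\theta_0,e^\rho\theta_0]$ satisfies
$$\|\theta X-x'\|_1\le2\rho\theta n\le2\rho\theta Ks/\beta .$$
This interval lies in $I=[\beta/(Ks),3/A]$ and has mass 1 for the measure $d\theta/(\rho\theta)$. The indicator of the event is therefore at most
$$e^{2K/\beta}\int_I\sum_{z\in\mathbb Z^K}\exp\Big(-\frac{\|\theta X-z\|_1}{\rho\theta s}\Big)\frac{d\theta}{\rho\theta}.$$
Define the norm $\|(q,a)\|_\theta=|q|+|q-a/\theta|/\rho$. The counts are independent and $\mathbb P(X_k=q)\le s^{-1}e^{-q/s}$, so
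$$P\le e^{2K/\beta}\int_I\Phi(\theta)^K\frac{d\theta}{\rho\theta},\qquad\Phi(\theta):=\frac1s\sum_{v\in\mathbb Z^2}e^{-\|v\|_\theta/s}. \tag{9}$$

*Step 2. A planar lattice count.* The map $(q,a)\mapsto(q,(q-a/\theta)/\rho)$ sends $\mathbb Z^2$ to a lattice of covolume $1/(\rho\theta)$, and turns $\|\cdot\|_\theta$ into the $\ell^1$ norm. Let $\mu=\mu(\theta)$ be the length of a shortest nonzero vector. Let $J(t)$ count the lattice points of norm at most $ts$, so that $\Phi=s^{-1}\int_0^\infty e^{-t}J(t)\,dt$.

If $\mu\ge s/2$, a packing argument gives $J(t)\le(1+4t)^2$, and hence $\Phi\le41/s$.

If $\mu<s/2$, consider the lattice lines parallel to a shortest vector. Since $|\det(u,v)|\le\|u\|_1\|v\|_1$, at most $1+2ts\mu\rho\theta$ of them meet the ball of radius $ts$. Each has at most $1+2ts/\mu$ lattice points in that ball. Integration gives $\Phi\le3/\mu+9s\rho\theta$.

In both cases,
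$$\Phi(\theta)\le41\max\big\{s^{-1},\ s\rho\theta,\ \mu^{-1}\mathbf 1_{\{\mu<s/2\}}\big\}. \tag{10}$$

*Step 3. Integration.* We integrate the $K$-th power of each term of the maximum against $d\theta/(\rho\theta)$. Since $d\ge2$, the first term gives at most $s^{-K/2}\ln(Ks/\beta)$. Since $s^K\rho^d=1$, the second gives at most $(3/A)^K$.

For the third term, $\mu<s/2\le1/(2\rho)$, so a shortest vector $(q,a)$ satisfies $|q-a/\theta|<1/2$. In particular $a\ne0$, and we may take $a\ge1$. Then $q\ge a/(2\theta)\ge aA/6$. The variable $u=a/(q\theta)$ lies in $(1/2,3/2)$, and $\mu=q(1+|1-u|/\rho)$. The pair $(q,a)$ therefore contributes at most
$$2q^{-K}\int_{\mathbb R}(1+|t|)^{-K}dt\le2q^{-K}.$$
The sum over $q\ge A/6$ and $1\le a\le q$ is at most $4(6/A)^{K-2}\le4(6/A)^{K/3}$.

By (9) and (10),
$$P\le(41e^{2/\beta})^K\Big[s^{-K/2}\ln(Ks/\beta)+(3/A)^K+4(6/A)^{K/3}\Big].$$
The right side tends to 0 as $A,s\to\infty$, uniformly in $K\ge3$. □

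*Proof of Theorem 8* **1. Upper bound.** Take $\gamma=(1-2\delta)/4$ in Theorem 5, and put $s'=8C^2s_0/\gamma^2$. Suppose that a loss is faithful at both $s_0$ and $s'$.

By Theorem 5(ii), at exposure $s'$ all $(\varepsilon/32)$-minimizers have $S\le S_{\mathrm{ceil}}$ with probability at least $1-\delta-2\gamma$. By (3), at the same exposure $n\ge\gamma Ks'/3>CS_{\mathrm{ceil}}$ with probability at least $1-\gamma$. Hence, with probability at least $1-\delta-\gamma$, the sample is nonempty and all $\varepsilon$-minimizers have $S>S_{\mathrm{ceil}}$.

These two events are disjoint, yet their probabilities sum to at least $1+\gamma$. This contradiction shows that the horizon is at most $Ks'$.

**2. A scoring rule.** We use the tangent-plane construction of proper scoring rules (Savage 1971). For probability vectors $\eta$ and $\xi$, write $t=K\eta$ and $t'=K\xi$, and define
$$g(\xi,k)=\frac1{(1+t'_k)^2}+\frac1K\sum_j\Big(\frac{t'_j}{1+t'_j}\Big)^2\in[0,2].$$
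Direct expansion gives $\sum_k\eta_kg(\xi,k)=G(\eta)+D(\eta,\xi)$, where
$$G(\eta)=\frac1K\sum_k\frac{t_k}{1+t_k}<1,\qquad D(\eta,\xi)=\frac1K\sum_k\frac{(t_k-t'_k)^2}{(1+t_k)(1+t'_k)^2}.$$
The Cauchy–Schwarz inequality, applied to the indices with $t'_k<t_k$, yields
$$\tfrac14\|\eta-\xi\|_1^2\le\min\{D(\eta,\xi),D(\xi,\eta)\}\cdot\frac1K\sum_k(1+K\eta_k)^3. \tag{11}$$

**3. The loss.** Put $\beta=\delta/4$, $F=432\beta^{-4}$ and $c_1=(8F)^{-1/2}$. Choose $A$ such that $\beta(A-1)\ge\max\{A_\beta,6/\beta\}$. Every horizon is at least $K$, so we may assume $c_1\varepsilon^{-d/(2K)}\ge1$. In particular, $\varepsilon\le1/2$.

Call a nonzero count vector $x$ *isolated* if
$$\min\{D(\hat x,\hat x'),D(\hat x',\hat x)\}\ge2\varepsilon$$
for every nonzero count vector $x'$ with $A(K+|x'|)<K+|x|$. Let $\chi:\mathbb R^K\to[0,1]$ be smooth, with $\chi(0)=1$ and support in $\{\|v\|_1<1/2\}$. Define
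$$\ell(\alpha,k)=1-\sum_{x\text{ isolated}}\chi(\alpha-\mathbf 1-x)\Big(1-\tfrac12g(\hat x,k)\Big).$$
The bumps have disjoint supports, so $\ell$ is a smooth loss with values in $[0,1]$.

Outside the bumps, $L=1$. On the bump centered at $\mathbf 1+x'$, we have $L(\alpha;\eta)\ge\frac12(G(\eta)+D(\eta,\hat x'))$, with equality at the center.

Suppose that $X$ is isolated. Then $H(\hat X)=G(\hat X)/2<1/2$. Every $\varepsilon$-minimizer therefore lies on the bump of some isolated $x'$ with $D(\hat X,\hat x')<2\varepsilon$. Since both $X$ and $x'$ are isolated, $K+|x'|$ and $K+n$ differ by a factor of at most $A$. Thus $S(\alpha)$ is within a factor $C_\delta:=2A$ of $K+n$.

**4. Typical samples are isolated.** Let $1\le s\le c_1\varepsilon^{-d/(2K)}$. A nonzero $X$ that is not isolated has $n>(A-1)K$. If $s\le\beta(A-1)$, this has probability at most $\beta$ by (3).

Now let $s>\beta(A-1)$. By (3), we have $\beta Ks/3\le n\le Ks/\beta$ with probability at least $1-2\beta$, and then $K\hat X_k\le3E_k/\beta$. Since $\mathbb E(1+E_k)^3=16$, Markov's inequality gives $K^{-1}\sum_k(1+K\hat X_k)^3\le F$ outside a further event of probability $\beta$.

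If these bounds hold and $X$ is not isolated, then (11) provides $x'$ with $1\le|x'|\le n/A$ and
$$\|\hat X-\hat x'\|_1\le\sqrt{8F\varepsilon}\le s^{-K/d}.$$
By Lemma 9, this has probability at most $\beta$. The total failure probability is at most $4\beta=\delta$, so the loss is faithful at $s$. □

**Remark 2 (Fixed Sample Sizes)** Suppose that the inequalities of Definition 2 hold with probability at least $1-\delta$ for each fixed $n\le N$, on average over the uniform prior. By Remark 1 and (3), the loss is then faithful at all $1\le s\le\gamma N/K$, with $\delta+\gamma$ in place of $\delta$. Taking $\gamma<1/2-\delta$ shows that the upper bound of Theorem 8 also applies to $N$, with another constant.

## 5 Extension to Arbitrary Inputs and Architectures

Let $Z_1,Z_2,\dots$ be independent and identically distributed examples in any space. They may contain features, labels and auxiliary noise. Let $w\in\mathcal A$ collect all parameters of a model, let $\ell(w,z)\in[0,1]$, and let $S(w)$ be the evidence reported at a query input. Define
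$$L_n(w)=\frac1n\sum_{i\le n}\ell(w,Z_i),\qquad V_n=\mathbb E\inf_wL_n(w),\qquad V_\infty=\inf_w\mathbb E\,\ell(w,Z_1),$$
and $\mathcal M^n_\varepsilon=\{w:L_n(w)<\inf L_n+\varepsilon\}$. We assume that the infima and selections below are measurable, which is automatic for countable $\mathcal A$.

The difference $V_\infty-V_n\ge0$ measures overfitting. The next proof adapts the exchangeability argument by which Mak et al. (1999) showed that $V_n$ is nondecreasing.

**Theorem 10 (Evidence Growth Requires Overfitting)** *For all $n\le m$, $\varepsilon,\varepsilon'>0$ and $\mathcal B\subseteq\mathcal A$,*
$$\mathbb P(\mathcal M^m_{\varepsilon'}\subseteq\mathcal B)\ge\mathbb P(\mathcal M^n_\varepsilon\subseteq\mathcal B)-\frac{V_m-V_n+\varepsilon'}\varepsilon .$$

*Proof* Choose $\tilde w\in\mathcal M^m_{\varepsilon'}$ as a symmetric function of $Z_1,\dots,Z_m$, outside $\mathcal B$ whenever possible. By exchangeability, $\mathbb EL_n(\tilde w)=\mathbb EL_m(\tilde w)\le V_m+\varepsilon'$. Markov's inequality for $L_n(\tilde w)-\inf L_n$ gives $\mathbb P(\tilde w\notin\mathcal M^n_\varepsilon)\le(V_m-V_n+\varepsilon')/\varepsilon$. If $\tilde w\in\mathcal M^n_\varepsilon\subseteq\mathcal B$, then $\mathcal M^m_{\varepsilon'}\subseteq\mathcal B$ by the choice of $\tilde w$. □

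**Corollary 11 (Two Further Ceilings)** *Fix $\delta\in(0,1/2)$ and $C\ge1$, and put $b=\lfloor C^2\rfloor+1$. Suppose that for each $n\le N$, with probability at least $1-\delta$, all $w\in\mathcal M^n_\varepsilon$ satisfy $n/C\le S(w)\le Cn$.*

*(i) We have $N<b^{1+1/((1-2\delta)\varepsilon)}$.*

*(ii) If $V_\infty-V_n\le\sqrt{\kappa/n}$ for all $n$, then $N<b\big(1+\kappa(1-2\delta)^{-2}\varepsilon^{-2}\big)$.*

*For $C$ large enough in terms of $\delta$, the orders $e^{\Theta(1/\varepsilon)}$ and $\varepsilon^{-2}$ are attained as $\varepsilon\to0$, the latter with $\kappa=1$.*

*Proof* **Upper bounds.** Apply Theorem 10 with $m=bn\le N$ and $\mathcal B=\{S\le Cn\}$, and let $\varepsilon'\to0$. This gives
$$V_{bn}-V_n\ge(1-2\delta)\varepsilon .$$
Summing over $n=1,b,b^2,\dots$ and using $0\le V_n\le1$ proves (i). Taking $n=\lfloor N/b\rfloor$ proves (ii), the case $N<b$ being trivial.

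In both constructions below, $Z_i$ is a random tag, uniform on $[-1,1]$.

**Sharpness of (i).** Let $w$ range over the nonempty subsets of $[-1,1]$ of cardinality $S(w)\le e^{1/\varepsilon}$. Put $\ell(w,z)=\varepsilon\ln S(w)$ if $z\in w$, and $\ell(w,z)=1$ otherwise. For $n\le e^{1/(2\varepsilon)-1}$, the set of sample points has empirical risk $\varepsilon\ln n\le\frac12-\varepsilon$. Sets with $S\le n/2$ have risk at least $1/2$, and sets with $S\ge en$ have risk at least $\varepsilon\ln n+\varepsilon$. Hence almost surely all $\varepsilon$-minimizers satisfy $n/2<S<en$.

**Sharpness of (ii).** We read the count from the mean $\bar Z$ of the tags, following the idea of Lobel et al. (2023). For $|w|\le1-3\varepsilon$, put
$$\ell(w,z)=\frac{1-wz}3-\varepsilon\ln(1-|w|)\in[0,1],\qquad S(w)=\Big(\frac{1-|w|}{3\varepsilon}\Big)^2 .$$
Then $V_\infty-V_n\le\mathbb E|\bar Z|\le n^{-1/2}$.

Suppose that $|\bar Z|\ge3\varepsilon$, and set $u=|\bar Z|\sqrt{S(w)}$. The minimum of $L_n$ is attained at $u=1$, and $L_n(w)-\min L_n\ge\varepsilon(u-1-\ln u)$. All $\varepsilon$-minimizers therefore satisfy $e^{-2}<u<4$.

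The variable $\sqrt n\,\bar Z$ has variance $1/3$ and a log-concave density, which is consequently at most $\sqrt3$. Thus $\delta/7\le\sqrt n|\bar Z|\le\delta^{-1/2}$ with probability at least $1-\delta$. For all $n\le(\delta/(21\varepsilon))^2$, on this event $S=u^2/\bar Z^2$ is within a factor of $n$ that depends only on $\delta$. □

## 6 Discussion and Conclusion

### Summary of Contributions

At any positive tolerance, every bounded per-example loss has a finite horizon. Its best possible order depends on what the loss can use.

| Information available to the loss | Largest faithful sample size |
|---|---|
| Labels only, $\varepsilon\le K^{-2}$ | $\Theta(K\varepsilon^{-(K-1)/(2K)})$ |
| Arbitrary examples, overfitting $O(n^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| Arbitrary examples, unlimited capacity | $e^{\Theta(1/\varepsilon)}$ |

### Broader Implications for Evidential Deep Learning

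The ceiling found by Ozerov et al. (2026) persists far beyond the Dirichlet–KL geometry. By Theorem 5 and Corollary 6, a prior or penalty that yields unbounded evidence in the limit also admits arbitrarily overconfident near-minimizers at finite sample sizes. Auxiliary randomness is more effective than any change of penalty: for two classes, one random tag per example raises the attainable order from $\varepsilon^{-1/4}$ to $\varepsilon^{-2}$.

### Limitations

Our theorems describe what a loss enforces on all of its near-minimizers. They do not exclude methods that obtain the count from the optimizer, from a density estimate, or from a regularizer whose weight depends on $n$. The constants are large and have not been optimized. The loss in Theorem 8 is highly nonconvex and serves only to prove sharpness, which we establish for the random sample sizes of Definition 1.

### Future Work

Three questions remain: (1) the order of $N^*(K,\varepsilon)$ for $\varepsilon>K^{-2}$, where our two bounds differ by the term $K^2$; (2) the corresponding law for evidential regression with smooth losses; and (3) whether random tags can be combined with parameter sharing to give faithful evidence at unseen inputs.
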